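# Nearest-Neighbors Medians Can Miss the Mode Beyond the Bivariate Elliptical Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a strictly unimodal univariate density, the nearest-neighbors median has a single fixpoint, whatever the proportion α of neighbors. We study how far this population result extends to $p$ variables, with Euclidean neighbors and coordinate-wise medians. For smooth unimodal elliptical densities in the plane, the mode is the only fixpoint and attracts all nearby points. Neither the shape nor the dimension restriction can be dropped. For $p\ge2$, every positive analytic density that is symmetric about a nondegenerate mode and is not elliptical has, for each small α, a linear image whose mode attracts only a set of measure zero. For $p\ge3$ and each small α, the same failure occurs for some unimodal elliptical density. We also construct log-concave densities, arbitrarily close to a normal, on which the iteration with small α follows a prescribed smooth vector field in $p-1$ variables.

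**Keywords:** cluster analysis; elliptical distribution; fixpoint; local median; nearest neighbors

## 1. INTRODUCTION

Mode-seeking algorithms move each observation toward denser areas and group together the observations that reach the same limit. The best known is mean shift [1,2], whose convergence and consistency have been studied in detail [3–5]. Robust variants use local medians instead of local means. They include CLUES [6], median shift [7] and a version for binary data [8]. Razakarivony and Barrau [9] proved that the coordinate-wise median iteration with $\ell^1$ balls of fixed radius stops on any finite sample.

Peña, Viladomat and Zamar [10] proposed ATTRACTORS, which repeatedly replaces a point by the coordinate-wise median of the proportion α of the data closest to it in Euclidean distance. They proved that a strictly unimodal univariate density has exactly one fixpoint for every α. This fixpoint attracts every point, and the probability between it and the mode is at most $\alpha/2$. From a local version of these results they derived a rule for choosing α from the cluster weights. They recommended the rule in all dimensions and left the multivariate theory open. We know of no later publication that settles the uniqueness question.

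In this paper we extend uniqueness to bivariate elliptical densities and show that the extension is sharp in two respects. Among positive analytic densities symmetric about a nondegenerate mode, every other shape fails in suitable linear coordinates. In three or more dimensions, even an elliptical density can fail. In both cases the mode is unstable, and the iteration from almost every point does not converge to it. The extra fixpoints belong to the population, unlike the sampling artifacts discussed in [10].

The lack of affine equivariance of the coordinate-wise median is well known, see Chakraborty and Chaudhuri [11]. Here it changes the number and the stability of the fixpoints, even under central symmetry. Our passage from instability to a set of measure zero follows Lee et al. [12]. Our last construction is in the spirit of Smale's embedding of arbitrary dynamics in competitive systems [13].

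Section 2 introduces the notation and Section 3 states the results. Section 4 discusses the choice of α, Section 5 gives examples and Section 6 concludes. The proofs are in the Appendix.

## 2. LOCAL MEDIANS AND LINEAR TRANSFORMATIONS

Let $X$ have a positive, smooth ($C^\infty$) density $f$ on $\mathbb R^p$, $p\ge2$, and let $0<\alpha<1$. Denote by $B$ the Euclidean unit ball and by $\operatorname{sgn}(u)$ the vector of signs of the coordinates of $u$. The local median of [10] can be written as follows.

**DEFINITION 1:** The local median at $x$ is $g_\alpha(x)=x+rm$, where $r=r(x)>0$ and $m=m(x)\in(-1,1)^p$ are the unique solutions of

$$r^p\int_B f(x+ru)\,du=\alpha,\qquad \int_B\operatorname{sgn}(u-m)\,f(x+ru)\,du=0.\tag{1}$$

For an invertible matrix $A$, we write $g^A_\alpha$ for the local median of $AX$.

The algorithm iterates $x_{t+1}=g_\alpha(x_t)$. A point $x$ is a fixpoint exactly when

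$$\int_B\operatorname{sgn}(u)\,f(x+r(x)u)\,du=0.\tag{2}$$

The construction commutes with translations, dilations and changes of sign of the coordinates.

**DEFINITION 2:** The density $f$ is *elliptical* if $f(x)=h\big((x-\mu)^{\mathrm T}\Lambda(x-\mu)\big)$ for some function $h$ and positive definite $\Lambda$. It is *unimodal elliptical* if, in addition, $h$ is smooth and $h'<0$ on $[0,\infty)$.

**DEFINITION 3:** The function $g_\alpha$ *misses* a point $\mu$ if the starting points whose iterates converge to $\mu$ form a set of Lebesgue measure zero.

If $f$ is symmetric about $\mu$ and $g_\alpha$ misses $\mu$, then no fixpoint attracts more than half of the population, because its mirror image attracts the same proportion.

By a *nondegenerate mode* we mean a local maximum with negative definite Hessian. *Analytic* means real analytic.

## 3. THEORETICAL RESULTS

We begin with the case in which uniqueness survives.

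**THEOREM 1:** Let $f$ be unimodal elliptical on $\mathbb R^2$. For every $0<\alpha<1$, the mode is the only fixpoint of $g_\alpha$, and it attracts all the points in some neighborhood of it.

The hypothesis of Theorem 1 is preserved by linear transformations, so the conclusion holds however the two variables are scaled or correlated. The next theorem shows that other shapes behave in the opposite way.

**THEOREM 2:** Let $f$ be a positive analytic density on $\mathbb R^p$, $p\ge2$, with a nondegenerate mode $\mu$. Suppose that $f$ is not elliptical.

(a) For almost every $x\in\mathbb R^p$ there is $\alpha_0(x)>0$ such that, for each $\alpha<\alpha_0(x)$, some invertible $A$ makes $Ax$ a fixpoint of $g^A_\alpha$.

(b) If $f$ is symmetric about $\mu$, there is $\alpha_0>0$ such that, for each $\alpha<\alpha_0$, some invertible $A$ makes $g_\alpha^A$ miss $A\mu$ and have at least three fixpoints.

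Together, the two theorems characterize the bivariate elliptical densities.

**COROLLARY 1:** Let $f$ be a positive analytic density on $\mathbb R^2$ whose only critical point is a nondegenerate mode $\mu$. Then $f$ is elliptical if and only if $A\mu$ is the only fixpoint of $g_\alpha^A$ for all $A$ and α. If $f$ is symmetric about $\mu$, each of the following is also equivalent to ellipticity:

(i) every $g_\alpha^A$ has exactly one fixpoint;

(ii) no $g_\alpha^A$ misses $A\mu$.

One might expect Theorem 1 to hold in every dimension. It holds in none above two.

**THEOREM 3:** For every $p\ge3$ there is $\alpha_0>0$ such that, for each $\alpha<\alpha_0$, there is an analytic unimodal elliptical density on $\mathbb R^p$ for which $g_\alpha$ misses the mode and has at least three fixpoints.

The last theorem shows how severe the failure can be. If a long ridge has a skewed cross-section, the coordinate-wise median is displaced along the ridge. This displacement can dominate the slope of the ridge, and we can prescribe it.

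Fix a unit vector $a$ with $0<a_1<\dots<a_p$, and let $H=a^\perp$. For $\delta>0$, let $X^\delta$ be obtained from $X$ by dividing its component in $H$ by δ. We give the point $wa+\zeta/\delta$, with $w\in\mathbb R$ and $\zeta\in H$, the coordinates $(w,\zeta)$. Let φ be the standard normal density on $\mathbb R^p$.

**THEOREM 4:** Let $F:H\to H$ be smooth with compact support, and let $R>0$ and $0<\eta<1$. There are a smooth log-concave density $f$ and constants $\gamma,\varepsilon,C>0$ and $0<\lambda<1$ with the following properties. The function $\log(f/\varphi)$ has compact support and $C^2$ norm at most η. For all small δ, the local median of $X^\delta$ with $\alpha=\gamma\delta^{p-1}$ maps each $(w,\zeta)$ with $|w|,|\zeta|\le R$ to a point $(w',\zeta')$ satisfying

$$|w'|\le\lambda|w|+C\delta,\qquad |\zeta'-\zeta-\varepsilon\delta F(\zeta)|\le C\delta(|w|+\delta).\tag{3}$$

Thus the iterates approach the ridge $w=0$ and then follow Euler's method for $\dot\zeta=F(\zeta)$, up to smaller errors.

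**COROLLARY 2:** (a) Let $K_1,\dots,K_k\subset H$ be disjoint compact convex sets, let $z_i\in K_i$, and let $R_0>0$. We can choose $F$ and $R$ so that, for all small δ and each $i$, all the points of $[-R_0,R_0]\times K_i$ converge to one fixpoint, with coordinates $(0,z_i)+O(\delta)$.

(b) If $p\ge3$, we can choose $F$ and $R$ so that, for all small δ, the iteration has no limit on a nonempty open set of starting points.

## 4. THE CHOICE OF α

The rule in [10] takes $\alpha=q/2$, or a smaller value, to detect symmetric clusters of weight at least $q$. In one dimension it is justified by a threshold on α that depends only on probabilities, and hence is unchanged by linear transformations.

Theorem 2(b) shows that no threshold with this invariance can guarantee convergence to the mode in several dimensions. This is so even for a single population, and even if the threshold may depend on its exact shape, whenever that shape satisfies the hypotheses of the theorem. For $p\ge3$, Theorem 3 also excludes a threshold common to all unimodal elliptical densities.

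The order of the choices matters. The transformations in Theorems 2 and 4 depend on α and become ill-conditioned as $\alpha\to0$, and in Theorem 3 the function $h$ depends on α. We make no claim about the limit $\alpha\to0$ for a fixed density in fixed coordinates.

## 5. EXAMPLES

Let $X$ have independent, identically distributed logistic coordinates. Its density is analytic, symmetric and log-concave, with a nondegenerate mode. It is not elliptical, since it would then be spherical, and a spherical product density is normal. By Theorem 2(b), for every small α some linear image of $X$ has its mode missed. The same applies to the independent Student's-$t$ variables simulated in [10], where no such transformation was applied to the clusters.

In Corollary 2(a), take $k=1$, $R_0=100$, $K_1$ the ball of radius 100 about the origin, and $z_1$ on its boundary. Practically all of a nearly normal population then converges to a point about 100 standard deviations from the mode. If instead we cut a large ball into $k$ slightly separated slabs of nearly equal probability, one log-concave population is divided into $k$ clusters of nearly equal weight. Both examples exist in the plane.

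These effects persist in large samples. Intersections of balls and half-spaces form a Vapnik–Chervonenkis class, and $f$ is positive. Hence, for fixed δ, the sample local median converges to $g_\alpha$ uniformly on compact sets, almost surely, and eventually satisfies Eq. (3) with a larger $C$. The proof of Corollary 2 uses only Eq. (3) to confine the iterates near $(0,z_i)$, so the sample iterates are confined there too. This concerns the iteration itself, before the merging steps of ATTRACTORS.

## 6. CONCLUSIONS

The uniqueness theorem for local medians has a multivariate extension, but a narrow one.

1. It holds for all bivariate unimodal elliptical densities.
2. Among positive analytic densities symmetric about a nondegenerate mode, it fails for some linear image of every non-elliptical one.
3. It fails for some unimodal elliptical densities in every dimension $p\ge3$.

Two questions are not settled here. We have not proved that the mode in Theorem 1 attracts every starting point. Nor does Theorem 3 decide the case of normal, or log-concave elliptical, densities for $p\ge3$.

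## APPENDIX

### AUXILIARY RESULTS

Let σ be surface measure on $\partial B$, and put $c=\int_B|u_1|\,du$ and $c'=\int_{\partial B}|u_1|\,d\sigma$. Define

$$M=-\int_B\operatorname{sgn}(u)\nabla f(u)^{\mathrm T}du,\qquad S=\int_{\partial B}\operatorname{sgn}(u)\,u^{\mathrm T}f(u)\,d\sigma,$$

and let $D$ be the diagonal matrix with $D_{jj}^{-1}=2\int_{B\cap\{u_j=0\}}f$.

**LEMMA 1:** The function $g_\alpha$ is bounded and smooth, and it is analytic if $f$ is. If $f$ is even and $\alpha=P(X\in B)$, its Jacobian at the origin is

$$g_\alpha'(0)=I-DM=DS.\tag{A.1}$$

**Proof:** The $j$th coordinate of $g_\alpha$ lies between the $\alpha/2$ and $1-\alpha/2$ quantiles of $X_j$, so $g_\alpha$ is bounded.

The left side of the first equation in (1) has positive derivative in $r$. The $j$th component of the second is

$$\int_B\operatorname{sgn}(u_j)f(x+ru)\,du-2\int_0^{m_j}\Big(\int_{B\cap\{u_j=s\}}f(x+ru)\Big)ds.$$

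For $|m_j|<1$ this is smooth, or analytic if $f$ is, and has negative derivative in $m_j$. The implicit function theorem gives the regularity.

If $f$ is even, then $m(0)=0$ and $\nabla r(0)=0$. Since $r(0)=1$, differentiation gives $m'(0)=-DM$. The divergence theorem on the half-balls $B\cap\{\pm u_j>0\}$ gives $M=D^{-1}-S$. ■

**LEMMA 2:** Let $f$ be positive, analytic and even, and let $\alpha=P(X\in B)$. If $\det M<0$ and $S$ is invertible, then $g_\alpha$ misses the origin and has at least three fixpoints.

**Proof:** By Eq. (A.1), $g_\alpha'(0)$ is invertible and $\det(I-g_\alpha'(0))<0$. Therefore $g_\alpha'(0)$ has a real eigenvalue larger than one.

We use the center-stable manifold theorem [14, Theorem III.7]. For a local diffeomorphism, the points whose iterates all stay in a small neighborhood of a fixpoint lie in an embedded $C^1$ disc. The dimension of the disc is the number of eigenvalues of modulus at most one. Here this disc $W$ has dimension less than $p$, and every sequence of iterates converging to 0 eventually enters it.

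The analytic function $\det g_\alpha'$ is nonzero at 0, hence almost everywhere. So $g_\alpha$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Consequently $\bigcup_t g_\alpha^{-t}(W)$ is null.

Since $g_\alpha$ is bounded, $x-g_\alpha(x)$ has Brouwer degree 1 on a large ball. Its zero at the origin has index $-1$, so it has another zero $x^*$. By symmetry, $-x^*$ is a third. ■

**LEMMA 3:** Let $\Psi_d(v)=\int_B\operatorname{sgn}(u)(v\cdot u)^d\,du$. Then $\Psi_1(v)=cv$. For each odd $d\ge3$ there is $v\ne0$ such that $\Psi_d(v)$ is not a multiple of $v$.

**Proof:** The first claim follows by symmetry. By homogeneity, $\Psi_d(v)$ is a positive constant times $E[\operatorname{sgn}(G)(v\cdot G)^d]$, with $G$ standard normal. For $v=(1,t,0,\dots,0)$, the ratio of its second coordinate to its first is

$$\frac{t\,d\,E|G_2|\,EG_1^{d-1}}{E|G_1|^d}+o(t)=\frac{d!!}{(d-1)!!}\,t+o(t).$$

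This differs from $t$ for small $t\neq0$. ■

### PROOF OF THEOREM 1

**Proof:** Let ψ be a continuous odd function on the disc $B$ that has the sign of $\theta\cdot u$, for some $\theta\neq0$. We claim that

$$\int_B\operatorname{sgn}(u)\psi(u)\,du\ne0.\tag{A.2}$$

Choose $\xi\in\{-1,1\}^2$ with $\xi_j\theta_j\ge0$, and let $Q=\{u:\xi_1u_1>0,\ \xi_2u_2>0\}$. The function $\xi\cdot\operatorname{sgn}(u)$ equals 2 on $Q$, $-2$ on $-Q$ and 0 on the other two quadrants. So the inner product of the integral with ξ is $4\int_{B\cap Q}\psi>0$.

Take $\mu=0$, which is a fixpoint by symmetry. For $x\ne0$, the function $f(x+ru)-f(x-ru)$ has the sign of $-\Lambda x\cdot u$. By Eq. (A.2), Eq. (2) fails at $x$. This proves uniqueness.

To prove attraction, dilate so that $r(0)=1$, and change the sign of a coordinate so that $\Lambda_{12}\le0$. Then $f(u_1,u_2)\ge f(-u_1,u_2)$ for $u_1,u_2>0$, so all the entries of $S$ are nonnegative. By the Perron–Frobenius theorem, the spectral radius of $DS$ is one of its eigenvalues.

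For $v\neq0$, the odd function $-v\cdot\nabla f(u)$ has the sign of $\Lambda v\cdot u$, so $Mv\ne0$ by Eq. (A.2). Hence 1 is not an eigenvalue of $DS=I-DM$, and the spectral radius is not 1.

The same argument applies to the functions $h(u^{\mathrm T}\Lambda_su)$ on $B$, where $\Lambda_s=(1-s)I+s\Lambda$ and $0\le s\le1$. At $s=0$, $M$ is a positive multiple of $I$, so $DS$ is diagonal with entries in $[0,1)$. By continuity, the spectral radius is also less than 1 at $s=1$. Thus the origin attracts a neighborhood of itself. ■

### PROOF OF THEOREM 2

**Proof:** After an affine transformation, we may assume that $\mu=0$ and that the Hessian of $f$ at 0 is $-\kappa I$, with $\kappa>0$.

*Part (a).* Call $x$ *skew* if $\nabla f(x)\ne0$ and $s\mapsto f(x+se)$ is not even for some $e\perp\nabla f(x)$. We first show that almost every point is skew.

For $v\in\mathbb R^p$, put $e_v(x)=|\nabla f(x)|^2v-(v\cdot\nabla f(x))\nabla f(x)$. For each $s$, the analytic function

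$$x\mapsto f(x+se_v(x))-f(x-se_v(x))$$

vanishes at all the points that are not skew. Suppose that these points have positive measure. Then all these functions vanish identically, and no point is skew.

Let $e,\nu$ be orthonormal. The implicit function theorem gives a function $b(t)$ with $b(0)=b'(0)=0$ and $e\cdot\nabla f(t\nu+b(t)e)=0$. For small $t\ne0$ the gradient at this point is nonzero, so

$$f\big(t\nu+(b(t)+s)e\big)=f\big(t\nu+(b(t)-s)e\big)\quad\text{for all }s.$$

Letting $t\to0$ shows that $f$ is even, since $e$ is arbitrary. Differentiating at $t=0$ gives $\nu\cdot\nabla f(se)=\nu\cdot\nabla f(-se)$. As $\nabla f$ is odd, both sides are zero. So $\nabla f(x)$ is always parallel to $x$ and $f$ is spherical, contrary to the hypothesis.

Now fix a skew point $x$ and a corresponding $e$, and put $n=\nabla f(x)$. Let $c_ks^k$ be the first nonzero odd term in the Taylor series of $f(x+se)$. Note that $k\ge3$. Take $v$ from Lemma 3 with $d=k$, and set

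$$y_0=-\frac{c_k\Psi_k(v)}{c|n|^2}.$$

The vectors $v,y_0$ are linearly independent, and so are $e,n$. Complete them to bases $v,y_0,v_3,\dots,v_p$ and $e,n,e_3,\dots,e_p$, and define

$$V(\ell,y)=\ell\,ev^{\mathrm T}+\ell^k\,ny^{\mathrm T}+\ell^{k+1}\sum_{i\ge3}e_iv_i^{\mathrm T}.$$

This matrix is invertible for $\ell>0$ and $y$ near $y_0$. By Taylor's formula,

$$f(x+Vu)=f(x+\ell(v\cdot u)e)+\ell^k|n|^2(y\cdot u)+O(\ell^{k+1}).$$

Even functions of $u$ integrate to zero against $\operatorname{sgn}(u)$. Therefore

$$\ell^{-k}\int_B\operatorname{sgn}(u)f(x+Vu)\,du=c_k\Psi_k(v)+c|n|^2y+O(\ell).$$

The left side extends smoothly to $\ell=0$. There it vanishes at $y_0$ and has invertible derivative in $y$. Hence it vanishes along a continuous curve $y(\ell)$ with $y(0)=y_0$.

Put $V=V(\ell,y(\ell))$ and $A=V^{-1}$. The density of $AX$ is $z\mapsto|\det V|f(Vz)$. By Eq. (2), $Ax$ is a fixpoint of $g^A_\alpha$ for $\alpha=P(X\in x+VB)$. This probability is positive and continuous for small $\ell>0$, and tends to zero with ℓ. So it takes every sufficiently small positive value.

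*Part (b).* Write the Taylor series at 0 as $\sum_if_i$, with $f_i$ homogeneous of degree $i$. If every $f_i$ were invariant under rotations, $f$ would be spherical by analyticity. Let $f_k$ be the first term that is not invariant. Since $f$ is even, $k$ is even and $k\ge4$. There are orthonormal vectors $e,\nu$ with $\partial_\nu f_k(e)\ne0$. By Lemma 3, there are orthogonal nonzero vectors $v,\xi$ with $\xi\cdot\Psi_{k-1}(v)\ne0$.

On the linear space of matrices $V$ with $\nu^{\mathrm T}V=0$ and $V\xi=0$, consider

$$T(V)=\xi\cdot\int_B\operatorname{sgn}(u)\,\partial_\nu f_k(Vu)\,du.$$

We have $T(ev^{\mathrm T})=\partial_\nu f_k(e)\;\xi\cdot\Psi_{k-1}(v)\ne0$. The matrices of rank $p-1$ are dense in this space, so $T(V_0)\neq0$ for one of them.

For any matrix $V$, let $\tilde M(V)=-\int_B\operatorname{sgn}(u)\nabla f(Vu)^{\mathrm T}du$. We claim that $\tilde M(\ell V_0)$ is invertible for small $\ell>0$, although $V_0$ is singular. For $z\perp\nu$,

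$$\tilde M(\ell V_0)z=\kappa c\,\ell\,V_0^{\mathrm T}z+O(\ell^3),$$

and $V_0^{\mathrm T}$ maps $\nu^\perp$ isomorphically onto $\xi^\perp$. For $i<k$, the vector $\nabla f_i(V_0u)$ is parallel to $V_0u$, hence orthogonal to ν. Therefore

$$\tilde M(\ell V_0)\nu=-\ell^{k-1}\int_B\operatorname{sgn}(u)\,\partial_\nu f_k(V_0u)\,du+O(\ell^k).$$

This last integral lies outside $\xi^\perp$, because $T(V_0)\ne0$. After division by ℓ and $\ell^{k-1}$ respectively, the images of a basis of $\nu^\perp$ and of ν thus converge to a basis of $\mathbb R^p$. This proves the claim.

Fix a small ℓ and put $V_t=\ell V_0+t\nu\xi^{\mathrm T}$. Then $\det V_t$ is a nonzero constant times $t$, while $\det\tilde M(V_t)$ has constant sign near $t=0$. So $\det(\tilde M(V_t)V_t)<0$ for all small $t$ of one sign.

For the density of $V_t^{-1}X$, the matrix $M$ equals $|\det V_t|\,\tilde M(V_t)V_t$, and so has negative determinant. Its matrix $S$, divided by $|\det V_t|$, tends to $f(0)c'I$ as $\ell,t\to0$, and so is invertible. Lemma 2 applies with $\alpha=P(X\in V_tB)$. As $t\to0$, this probability takes every sufficiently small positive value. ■

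### PROOF OF COROLLARY 1

**Proof:** If $f$ is elliptical, its center is a critical point and therefore equals μ. The restriction of $f$ to a line through μ is even and analytic, so $h$ is smooth on $[0,\infty)$. The hypothesis on the critical points gives $h'<0$. Theorem 1 then applies to every $AX$ and yields all the stated properties. If $f$ is not elliptical, Theorem 2(a) contradicts the first property, and in the symmetric case Theorem 2(b) contradicts (i) and (ii). ■

### PROOF OF THEOREM 3

**Proof:** We verify the conditions of Lemma 2 for a density that decreases mainly across two ellipsoids. One lies inside $B$, and the other contains all of $B$ except two caps.

*Step 1: the ellipsoids.* Let $0<\beta<1$ and let $\tau>0$ be small. Let $U$ be the rotation that acts on the first three coordinates as

$$\begin{pmatrix}4/5&-3/5&0\\3/5&4/5&0\\0&0&1\end{pmatrix}\exp\left[\tau\begin{pmatrix}0&0&-10\\0&0&-1\\10&1&0\end{pmatrix}\right]$$

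and fixes the others. Put

$$\Delta=\operatorname{diag}(1,1+\beta,\tau^{-2},\dots,\tau^{-2}),\qquad L=U\Delta^{1/2},\qquad\Lambda=(LL^{\mathrm T})^{-1}.$$

Let $l_j$ be the rows of $L$, and let $b=\sqrt{1+\beta}$. Omitting trailing zeros, we have, as $\tau\to0$,

$$l_1\to\tfrac15(4,-3b,-37),\qquad l_2\to\tfrac15(3,4b,-34),\qquad l_3\sim(10\tau,\ b\tau,\ 1/\tau),\tag{A.3}$$

where the last relation holds entry by entry.

For $f(u)=h(u^{\mathrm T}\Lambda u)$, substitute $u=\sqrt t\,L\omega$ with $\omega\in\partial B$. This gives

$$M=\det L\left[\int_0^\infty-h'(t)\,t^{(p-1)/2}N_t\,dt\right]L^{-1},\tag{A.4}$$

where

$$N_t=\int_{\partial B}\operatorname{sgn}(L\omega)\,\omega^{\mathrm T}\,\mathbf 1\{t\,\omega^{\mathrm T}\Delta\omega\le1\}\,d\sigma(\omega).$$

The level sets of $\omega^{\mathrm T}\Delta\omega$ have surface measure zero. Hence $N_t$ is continuous in $t$ and vanishes for $t\ge1$. By symmetry, $N_t$ consists of a leading $3\times3$ block and a diagonal block, whose diagonal entries are positive for $t<1$.

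*Step 2: the inner ellipsoid.* At $t_0=\tau^2$ the indicator equals 1, so the $j$th row of $N_{t_0}$ is $c'l_j/|l_j|$. Let $d=l_2/|l_2|-l_1/|l_1|$. Then $d_2\le2$ and, by Eq. (A.3),

$$\lim_{\beta\to0}\lim_{\tau\to0}d_3=\frac{37}{\sqrt{25+37^2}}-\frac{34}{\sqrt{25+34^2}}>0.$$

We can therefore fix β so that, for all small τ,

$$d_3>2^{p+1}\beta.\tag{A.5}$$

*Step 3: the outer ellipsoid.* Let $t_1=1/(1+\beta/10)$, and use the coordinates $y_k=\omega_k/\omega_1$, $k=2,\dots,p$, on each hemisphere. The indicator in $N_{t_1}$ becomes that of

$$Y=\Big\{y:\ 9y_2^2+\rho^{-1}\sum_{k\ge3}y_k^2\le1\Big\},\qquad\rho=\frac{\beta/10}{\tau^{-2}-1-\beta/10}\sim\frac{\beta\tau^2}{10}.$$

The $j$th row of $N_{t_1}$ is

$$2\int_Y\operatorname{sgn}\big(l_j\cdot(1,y)\big)\,(1,y)\,(1+|y|^2)^{-(p+1)/2}\,dy.\tag{A.6}$$

On $Y$ we have $|y_2|\le1/3$ and $y_3=O(\tau)$. By Eq. (A.3) and $b<\sqrt2$, both $l_1\cdot(1,y)$ and $l_2\cdot(1,y)$ are positive on $Y$ for small τ. The first two rows are therefore both equal to $(\kappa,0,\dots,0)$, for some $\kappa>0$.

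Write the third row as $(n_1,n_2,n_3,0,\dots,0)$. Let $\bar n_k$ be the integral that defines $n_k$ in Eq. (A.6), without the weight $(1+|y|^2)^{-(p+1)/2}$. For $k=2,3$, pairing $y_k$ with $-y_k$ makes the integrand nonnegative, because $l_{3k}>0$. The weight lies between $2^{-p}$ and 1 on $Y$, so

$$2^{-p}\bar n_k\le n_k\le\bar n_k,\qquad k=2,3.$$

Rescaling $Y$ to a ball and using rotational symmetry gives

$$(\bar n_2,\bar n_3)=\kappa'\,(l_{32}/9,\ \rho\,l_{33}).$$

The constant $\kappa'$ is positive when the hyperplane $l_3\cdot(1,y)=0$ meets the interior of $Y$. It does so for small τ, because $l_{31}\to0$ while $\sqrt\rho\,l_{33}\to\sqrt{\beta/10}$. Moreover, $\bar n_3/\bar n_2\to9\beta/(10b)<\beta$. Fix τ so small that all of the above holds and

$$0<n_3<2^p\beta\,n_2.\tag{A.7}$$

*Step 4: the determinant.* In the leading block of $N_{t_1}+\eta N_{t_0}$, subtract the first row from the second. As $\eta\to0$, the determinant of the block is

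$$\eta\,\kappa c'(d_2n_3-d_3n_2)+O(\eta^2).$$

By Eqs. (A.5) and (A.7), $d_2n_3\le2n_3<d_3n_2$. Hence we can fix $\eta>0$ with $\det(N_{t_1}+\eta N_{t_0})<0$.

*Step 5: the density.* Define $h_0$ by $h_0(\infty)=0$ and by taking $-h_0'$ to be a sum of two Gaussian bumps. They are centered at $t_1$ and $t_0$, with masses $t_1^{-(p-1)/2}$ and $\eta t_0^{-(p-1)/2}$. If the bumps are narrow enough, Eq. (A.4) gives $\det M_0<0$, where $M_0,S_0$ denote the matrices $M,S$ for $h_0$. Put

$$h(t)=h_0(t)+Ke^{-t/T}.$$

This function is analytic, with $h>0$ and $h'<0$, and $h(u^{\mathrm T}\Lambda u)$ is integrable. As $T\to\infty$, we have $M\to M_0$ and $S\to S_0+Kc'I$. Fix $K>0$ so that the last matrix is invertible.

For all large $T$, Lemma 2 applies to the normalized density. The probability it gives to $B$ is continuous in $T$ and tends to zero as $T\to\infty$. So every sufficiently small α is attained. ■

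### PROOF OF THEOREM 4

**Proof:** Enlarging $R$, we may assume that $F$ is supported in $|\zeta|<R$. Write densities as functions of the components along $a$ and $H$, and let $u_H$ be the projection of $u$ on $H$. The density of $X^\delta$ at $wa+z$ is $\delta^{p-1}f(w,\delta z)$.

*Step 1: perturbations of the cross-section.* We show that there are smooth odd functions $\psi_1,\dots,\psi_p$, compactly supported in $(-1,1)$, such that

$$\int_B\operatorname{sgn}(u_j)\,\psi_i(a\cdot u)\,du=\mathbf 1\{i=j\}.\tag{A.8}$$

Let $k_j(t)$ be the integral of $\operatorname{sgn}(u_j)$ over the slice $B\cap\{a\cdot u=t\}$, and let $v(t)$ be the volume of the slice. The $k_j$ are odd and continuous, so it suffices to prove that they are linearly independent on $(0,1)$.

The minimum of $u_j$ on the slice is $a_jt-\sqrt{(1-a_j^2)(1-t^2)}$. Thus, on $(0,1)$, the function $v-k_j$ is positive for $t<\sqrt{1-a_j^2}$ and zero otherwise. Suppose that $\sum_jc_jk_j=0$. Taking $t$ near 1 gives $\sum_jc_j=0$, and hence $\sum_jc_j(v-k_j)=0$. The thresholds $\sqrt{1-a_j^2}$ are strictly decreasing in $j$, so $c_1,c_2,\dots,c_p$ vanish in turn.

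*Step 2: the equations.* Let $f_\varepsilon$ be a smooth family of positive densities with $f_0=\varphi$. With $\alpha=\gamma\delta^{p-1}$, Eq. (1) for $X^\delta$ becomes

$$\begin{aligned}r^p\int_Bf_\varepsilon(w+r\,a\cdot u,\ \zeta+\delta ru_H)\,du&=\gamma,\\ \int_B\operatorname{sgn}(u-m)\,f_\varepsilon(w+r\,a\cdot u,\ \zeta+\delta ru_H)\,du&=0.\end{aligned}\tag{A.9}$$

In terms of the displacement $s=rm$,

$$w'=w+a\cdot s,\qquad\zeta'=\zeta+\delta s_H.\tag{A.10}$$

Equations (A.9) also have a unique solution at $\varepsilon=\delta=0$, since the first left side then increases from 0 to ∞ with $r$. As in Lemma 1, the implicit function theorem and compactness show that $s(w,\zeta,\varepsilon,\delta)$ is smooth for $|w|,|\zeta|\le R$ and $(\varepsilon,\delta)$ near $(0,0)$.

At $\varepsilon=\delta=0$, $m$ is the coordinate-wise median of the density on $B$ proportional to

$$\exp\{-rw\,a\cdot u-r^2(a\cdot u)^2/2\}.$$

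This median is a smooth function of $(r,w)$ that vanishes when $r=0$ or $w=0$. Its derivative in $r$ at $r=0$ is $-c''wa$, where $c''=c/(2v(0))>0$. It follows that

$$a\cdot s=-w\,\theta(w,\zeta),\qquad\theta=r^2\,(c''+O(r)).$$

As $\gamma\to0$, $r\to0$ uniformly on $|w|,|\zeta|\le R$. Fix γ so that $0<\theta<1$ on this set.

*Step 3: the density.* Let $r_0(\zeta)$ be the radius at $w=\varepsilon=\delta=0$, and put

$$f_\varepsilon(w,\zeta)=\varphi(0,\zeta)\Big[e^{-w^2/2}+\sum_ib_i(\zeta,\varepsilon)\,\psi_i\big(w/r_0(\zeta)\big)\Big].$$

Here the $b_i$ solve the linear system

$$\int_B\operatorname{sgn}\Big(u-\frac{\varepsilon F(\zeta)}{r_0(\zeta)}\Big)\Big[e^{-r_0(\zeta)^2(a\cdot u)^2/2}+\sum_ib_i\,\psi_i(a\cdot u)\Big]du=0.$$

Where $\varepsilon F(\zeta)=0$, the matrix of the system is the identity, by Eq. (A.8), and its constant term is zero. So for small ε the solution is unique and smooth, vanishes outside the support of $F$, and is $O(\varepsilon)$ in $C^2$.

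The $\psi_i$ are odd, so $f_\varepsilon$ integrates to one. For small ε it is positive and log-concave, and $\log(f_\varepsilon/\varphi)$ has compact support and $C^2$ norm at most η.

Oddness also shows that the radius at $w=\delta=0$ is still $r_0(\zeta)$. The linear system then says exactly that

$$s(0,\zeta,\varepsilon,0)=\varepsilon F(\zeta)\in H.\tag{A.11}$$

Consequently $a\cdot s(w,\zeta,\varepsilon,0)=-w\,\theta(w,\zeta,\varepsilon)$ for a smooth function θ, which agrees at $\varepsilon=0$ with that of Step 2. Fix $\varepsilon>0$ so small that $0<\theta<1$ still holds. Put $f=f_\varepsilon$ and $\lambda=1-\min\theta$.

By smoothness, $a\cdot s=-w\theta+O(\delta)$ and $s_H=\varepsilon F(\zeta)+O(|w|+\delta)$. Substituting in Eq. (A.10) gives Eq. (3). ■

### PROOF OF COROLLARY 2

**Proof:** *Part (a).* Choose $F(\zeta)=z_i-\zeta$ on a neighborhood of each $K_i$, and take $R>R_0$ so large that $F$ is supported in $|\zeta|<R$. Start from $|w_0|\le R_0$ and $\zeta_0\in K_i$. For small δ, and as long as $\zeta_t$ stays in the neighborhood, Eq. (3) gives $|w_t|\le R$ and

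$$|w_t|\le\lambda^tR+C_1\delta,$$

$$\big|\zeta_t-z_i-(1-\varepsilon\delta)^t(\zeta_0-z_i)\big|\le C\delta\sum_{j<t}(1-\varepsilon\delta)^{t-1-j}(|w_j|+\delta)\le C_2\delta.\tag{A.12}$$

The constants do not depend on $t$ or δ. By convexity, $\zeta_t$ is within $C_2\delta$ of $K_i$. By induction it never leaves the neighborhood. From some time on, the iterates lie in the convex set

$$Q=\{|w|\le2C_1\delta,\ |\zeta-z_i|\le2C_2\delta\}.$$

By Eqs. (A.10) and (A.11), the Jacobian of $(w,\zeta)\mapsto(w',\zeta')$ on $Q$ is

$$\begin{pmatrix}1-\theta(0,z_i,\varepsilon)+O(\delta)&O(\delta)\\O(\delta)&(1-\varepsilon\delta)I+O(\delta^2)\end{pmatrix}.$$

Since $0<1-\theta\le\lambda<1$, its operator norm is $1-\varepsilon\delta+O(\delta^2)<1$. The map therefore contracts distances on $Q$. All the sequences that eventually stay in $Q$ converge, and to the same fixpoint.

*Part (b).* Let Γ be the unit circle in a two-dimensional subspace of $H$. Let $J$ be the quarter turn in that subspace, extended by zero on its orthogonal complement, and let $q(\zeta)=\operatorname{dist}(\zeta,\Gamma)^2$. Take $R=2$ and choose

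$$F(\zeta)=-\tfrac12\nabla q(\zeta)+J\zeta$$

on a neighborhood of the tube $\{q\le1/4\}$. On this tube $\nabla q\perp J\zeta$, so $\nabla q\cdot F=-2q$ and $|F|\ge|J\zeta|\ge1/2$. By Eq. (3),

$$q(\zeta')\le(1-2\varepsilon\delta)\,q(\zeta)+O\big(\delta(|w|+\delta)\big).$$

Summing as in Eq. (A.12) gives $q(\zeta_t)\le q(\zeta_0)+O(\delta)$. So for small δ, the sequences starting from $|w_0|<1$ and $q(\zeta_0)<1/8$ stay in the tube. Eventually $w_t=O(\delta)$, and from then on $|\zeta_{t+1}-\zeta_t|\ge\varepsilon\delta/2-O(\delta^2)\ge\varepsilon\delta/4$. These sequences have no limit. ■
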